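\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\DeclareMathOperator{\MIN}{MIN}
\DeclareMathOperator{\CMIN}{CMIN}
\DeclareMathOperator{\TMIN}{TMIN}
\DeclareMathOperator{\MEC}{MEC}

\begin{document}

\title{Minimality Verification in Boolean Circuits and Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimality Verification in Circuits and Threshold Networks}
\institute{}
\maketitle

\textbf{Abstract:} Can a given network be replaced by an equivalent one with fewer nodes? For Boolean circuits this is a textbook example of a problem on the second level of the polynomial hierarchy, but its completeness has remained open. We prove that minimality of single-output circuits of fan-in two is $\Pi_2^P$-complete under many-one reductions, over every basis containing $\land$ and $\lor$. If the basis also contains $\lnot$, then approximating the minimal size within a factor of $1.02$ is $\Sigma_2^P$-hard.

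For neural networks with Heaviside activation, unbounded fan-in and several outputs, we show that minimality is $\Pi_2^P$-complete on Boolean inputs when skip connections are allowed, and $\Pi_2^P$-hard for layered networks on real inputs. Unless the polynomial hierarchy collapses, none of these problems can be solved in polynomial time with the help of an equivalence verifier.

\section{Introduction}

Neural networks often have to run on hardware with little memory and energy. This has led to binarized networks \cite{Hubara}, to networks built from logic gates with two inputs \cite{Petersen}, and to methods that shrink a trained network without changing its function \cite{Serra}. Such lossless compression is attractive in safety-critical systems, since every certified input-output property carries over to the smaller network.

Wurm \cite{Wurm} set up a framework for translating between verification and minimization problems. For semi-linear activations, equivalence of two networks is in co-NP. Minimality adds a quantifier over all smaller networks, and he asks whether it is $\Pi_2^P$-complete. In other words, is minimization really harder than verification?

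For networks of logic gates the question is much older. Minimality of Boolean formulas led Meyer and Stockmeyer \cite{MS} to define the polynomial hierarchy, and minimality of circuits is a standard example of a problem in $\Pi_2^P$ \cite[Chapter~17]{Papa}. Umans \cite{UmansDNF} proved that it is $\Sigma_2^P$-complete to decide whether a DNF has an equivalent DNF within a given size bound. Buchfuhrer and Umans \cite{BU} proved the same for general formulas, under Turing reductions, and left circuits open. To our knowledge the circuit problem has been open since. For ReLU networks, recent hardness results concern approximation with two hidden layers \cite{Lee} and synthesis from a prescribed multiset of weights \cite{Myr}.

In this paper we settle the circuit problem. Minimality of single-output circuits of fan-in two is $\Pi_2^P$-complete over every basis containing $\land$ and $\lor$, and the version with a size bound is $\Sigma_2^P$-complete (Theorem~\ref{main}). With $\lnot$ in the basis, the latter remains hard if an error of two percent is allowed (Theorem~\ref{gap}). We then turn to networks with the Heaviside activation and several outputs. Minimality is $\Pi_2^P$-complete on Boolean inputs with skip connections (Theorem~\ref{threshold}). In the layered model with real inputs of \cite{Wurm} it is $\Pi_2^P$-hard (Theorem~\ref{real}), which is the lower bound asked for there, for this activation. The input is always a circuit or network. We make no claim about the minimum circuit size problem, whose input is a truth table.

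The difficulty is that a reduction has to produce circuits that encode a hard instance and are provably optimal to the last gate, although only weak circuit lower bounds are known. With many outputs one can force gates by declaring them outputs, as Ilango, Loff and Oliveira \cite{ILO} did for truth tables. Our main tool, Theorem~\ref{merge}, merges any number of outputs into one and changes the optimal size by an exactly known amount. It passes each output through a long read-once formula in fresh variables. The proof uses counting of subfunctions \cite{Nechiporuk} and gate elimination \cite{Schnorr}. The rigidity of read-once formulas was exploited in a different way by Ilango \cite{Ilango}.

Section~\ref{prelim} defines the problems and the covering problem from which we reduce. Section~\ref{exact} treats exact minimality of circuits, Section~\ref{approx} approximation, and Section~\ref{nets} threshold networks. We close with open questions.

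\section{Preliminaries and Minimization Problems}\label{prelim}

All reductions are deterministic polynomial time many-one reductions. We write $[m]=\{1,\dots,m\}$.

\begin{definition}
a) A \emph{basis} $\Omega$ is a set of Boolean functions of arity at most two that contains $\land$ and $\lor$. An $\Omega$-\emph{circuit} $C$ is a directed acyclic graph consisting of input variables and gates labelled by functions from $\Omega$, with one or more designated outputs. Its \emph{size} $|C|$ is the number of gates. The \emph{fan-out} of a node is its number of outgoing wires. Depth and fan-out are unrestricted.

b) $\CMIN(\Omega)$ asks whether a given single-output $\Omega$-circuit is \emph{minimal}, meaning that no smaller $\Omega$-circuit computes the same function.

c) The \emph{minimum equivalent circuit} problem $\MEC(\Omega)$ asks, for such a circuit and a number $k$, whether there is an equivalent $\Omega$-circuit of size at most $k$.
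\end{definition}

Examples of bases are $\{\land,\lor\}$, $\{\land,\lor,\lnot\}$, the threshold functions of two variables, and all sixteen binary functions.

\begin{definition}
Let $H(t)=1$ for $t\geq0$ and $H(t)=0$ for $t<0$. An $H$-\emph{node} applies $H$ to an affine function of the values of its predecessors.

a) A \emph{threshold circuit} is an acyclic network of $H$-nodes on Boolean inputs. A node may read any inputs and any earlier nodes, and any $H$-nodes may be designated as outputs. $\TMIN$ asks whether a given threshold circuit has the least number of nodes among all equivalent ones.

b) An $\{H\}$-\emph{network} in the sense of \cite{Wurm} has real inputs and is layered. Each $H$-node reads only the preceding layer, and the outputs form the last layer. $\MIN(\{H\})$ is the corresponding minimality problem.
\end{definition}

The given network has rational weights. Our lower bounds hold even against competitors with real weights.

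For circuits we prove all lower bounds in the most generous model. If $f$ is a tuple of non-constant Boolean functions, let $L(f)$ be the least size of a circuit over all sixteen binary functions in which every component of $f$, or its negation, is computed at some node.

\begin{lemma}\label{elim}
Fix some inputs of a circuit $C$ over any basis, and let $f$ be a tuple of non-constant functions that are then computed at nodes of $C$. Then $L(f)$ is at most the number of binary gates both of whose predecessors compute non-constant functions. In particular $L(f)\leq|C|$.
\end{lemma}

\begin{proof}
Every other gate computes a constant, or copies or negates one of its predecessors. Remove these gates in topological order and absorb the negations into the remaining gates.\hfill$\blacksquare$
\end{proof}

Throughout, $\Phi=\exists x\,\forall y\,\varphi(x,y)$ is a quantified Boolean sentence with $\varphi$ in 3-DNF. Deciding $\Phi$ is $\Sigma_2^P$-complete \cite{Stockmeyer}. We assume that $x=(x_1,\dots,x_n)$, $y$ and all terms of $\varphi$ are non-empty.

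We translate $\Phi$ into a monotone form of the succinct set cover problem of \cite{UmansApx}. For every variable $v$ of $\Phi$ introduce two variables $v^0,v^1$, called \emph{rails}, and let $Q=\bigwedge_v(v^0\lor v^1)$. Form the following \emph{groups} of monomials:
\begin{itemize}
\item for each $x_j$, a group with the two monomials $x_j^0$ and $x_j^1$;
\item for each variable $v$, a group with the single monomial $v^0\land v^1$;
\item for each term of $\varphi$, a group containing only this term, with $v$ replaced by $v^1$ and $\lnot v$ by $v^0$.
\end{itemize}
Let $K$ be the number of groups. List their members as $\mu_1,\dots,\mu_m$, where $m=K+n$ and $\mu_i$ belongs to group $k(i)$. With fresh variables $e_1,\dots,e_K$ put
\[s_i=(Q\land\mu_i)\lor e_{k(i)},\qquad D=Q\lor e_1\lor\dots\lor e_K.\]
Each $s_i$ implies $D$. We call $I\subseteq[m]$ a \emph{cover} if $\bigvee_{i\in I}s_i=D$, and denote the least size of a cover by $\tau$.

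\begin{lemma}\label{cover}
A cover $I_0$ of size $K+1$ can be found in polynomial time. If $\Phi$ is true then $\tau=K$, and otherwise $\tau=K+1$.
\end{lemma}

\begin{proof}
Setting only $e_k$ to $1$ shows that a cover meets every group. A set $I$ that meets every group is a cover iff $Q$ implies $\bigvee_{i\in I}\mu_i$. So for $I_0$ we can take both $x_1^0$ and $x_1^1$ and one member of every other group.

A cover of size $K$ consists of all singleton groups and one monomial $x_j^{c_j}$ for each $j$. Assignments with $v^0=v^1=1$ for some $v$ are then covered. The other assignments satisfying $Q$ correspond to truth assignments $(x,y)$. Such an assignment is covered iff $x_j=c_j$ for some $j$ or $\varphi(x,y)$ holds. Hence the set is a cover iff $\forall y\,\varphi(\lnot c_1,\dots,\lnot c_n,y)$.\hfill$\blacksquare$
\end{proof}

\section{Complexity Results for Minimality}\label{exact}

We begin with circuits that have many outputs.

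\begin{proposition}\label{multi}
From $\Phi$ one can compute in polynomial time an $\{\land,\lor\}$-circuit $C_0$ for a tuple $f$ of functions such that the following holds.

i) If $\Phi$ is true, then $f$ has an $\{\land,\lor\}$-circuit of size $|C_0|-1$.

ii) If $\Phi$ is false, then $L(f)=|C_0|$.
\end{proposition}

\begin{proof}
The idea is to force all gates except those needed for one last output, which can be obtained either directly or from a cover. Take fresh variables $a_1,\dots,a_K$ and consider the following list:
\begin{enumerate}
\item the clauses of $Q$, and the conjunction of the first $j$ clauses for each $j\geq2$;
\item $Q\land\mu$, once for each non-empty monomial $\mu$ contained in some $\mu_i$;
\item $Q\lor e_1\lor\dots\lor e_k$ for $k\in[K]$;
\item $s_i\land a_1\land\dots\land a_j$ for $i\in[m]$ and $0\leq j\leq K$.
\end{enumerate}
Let $d$ be its length. Each member arises by a single $\land$- or $\lor$-gate from variables and earlier members.

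The members are pairwise different. Since $Q$ is true when only one rail is $0$, the rails implied by $Q\land\mu$ are exactly those of $\mu$. Functions of the first kind imply no rail and depend on different sets of variables. Only functions of the last two kinds depend on some $e_k$. Each of these is identified by the $a$- and $e$-variables on which it depends, together with its restriction to $a=1$, $e=0$. All members vanish at the zero vector and depend on at least two variables, so none is a literal or the negation of another.

Let $f$ consist of the list and of
\[T=D\land a_1\land\dots\land a_K.\]
The circuit $C_0$ computes the list with $d$ gates, and $T$ from $D$ with $K$ more gates.

i) If $I$ is a cover of size $K$, then $T=\bigvee_{i\in I}(s_i\land a_1\land\dots\land a_K)$ needs only $K-1$ more gates.

ii) Suppose that $d+K-1$ gates suffice. For each member of the list, mark one gate that computes it or its negation. At most $K-1$ gates stay unmarked. Start at the node computing $T$ or $\lnot T$ and follow wires backwards, stopping at variables and marked gates. If $j\geq1$ unmarked gates are visited, then at least $j-1$ of their $2j$ incoming wires start at one of these gates. So we stop at no more than $j+1\leq K$ nodes, and this also holds for $j=0$. Thus $T$ is a function of a set $Z$ of at most $K$ variables and members of the list.

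Let $I$ be the set of indices $i$ of the functions of the fourth kind in $Z$. By Lemma~\ref{cover} it is not a cover. Fix the rails and the $e_k$ so that $D=1$ and $s_i=0$ for all $i\in I$. Then $T$ becomes $a_1\land\dots\land a_K$, while every element of $Z$ other than the variables $a_j$ becomes constant. It follows that $Z=\{a_1,\dots,a_K\}$. This is impossible, because $T$ depends on $e_1$.\hfill$\blacksquare$
\end{proof}

To merge the outputs we use the following formula.

\begin{definition}
Let $u=(u_1,\dots,u_w)$ be a \emph{block} of variables, where $w\geq4$ is even. The \emph{ladder} on $u$ is
\[\lambda(z;u)=(\cdots(((z\lor u_1)\land u_2)\lor u_3)\cdots)\land u_w.\]
Variables with odd index have \emph{type} $\lor$ and \emph{neutral value} $0$. Those with even index have type $\land$ and neutral value $1$.
\end{definition}

If one variable $v=u_t$ is left free, we use three settings of the others:
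\begin{itemize}
\item \emph{open}: all others are neutral, so that $\lambda$ is $z\lor v$ or $z\land v$;
\item \emph{closed}: all others are $0$, so that $\lambda=0$;
\item \emph{exposed}: like open, but with $u_{t-1}=1$ if $t$ is even, so that $\lambda(0;u)=v$.
\end{itemize}
If $v$ precedes $v'$, their types differ and all others are neutral, the ladder becomes
\begin{equation}\label{kappa}
\kappa(z,v,v')=(z\lor v)\land v'\qquad\text{or}\qquad\kappa(z,v,v')=(z\land v)\lor v'.
\end{equation}
For one value of $z$ this is $v'$, and for the other it depends on both $v$ and $v'$. Setting $(v,v')$ to $(0,0)$, to $(1,1)$ and to the neutral values gives the three maps $z\mapsto0$, $z\mapsto1$ and $z\mapsto z$.

A \emph{restriction} of a function to a set $V$ is obtained by fixing all variables outside $V$.

\begin{definition}
a) A Boolean function $G$ of disjoint blocks and possibly further variables is \emph{laddered} if

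(A) for every block $u$, both $\lambda(0;u)$ and $\lambda(1;u)$ are restrictions of $G$ to $u$;

(B) for $v,v'$ in different blocks, the restrictions of $G$ to $\{v,v'\}$ include $v$, $v'$ and a function depending on both.

b) In a circuit for $G$, a block variable $v$ is \emph{single} if it has fan-out one. The gate $\gamma(v)$ that it feeds is its \emph{private} gate. For single variables we write $v\to v'$ if $\gamma(v)$ has fan-out one and feeds $\gamma(v')$.

c) A \emph{window} of a block is a pair $v\to v'$ of its variables with different types. The predecessor of $\gamma(v)$ other than $v$ is the \emph{entry} of the window, and $\gamma(v')$ is its \emph{exit}.
\end{definition}

The variables of a window influence the output only through the exit. By acyclicity, the entry cannot be reached from them. The next lemma says that a circuit with few gates beyond one per variable has windows in most blocks.

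\begin{lemma}\label{window}
Let $G$ be laddered with $U$ block variables in total, and let $E=L(G)-U$. In a circuit of size $L(G)$ for $G$, the blocks without a window contain at most $9E+7$ variables altogether. In every window $v\to v'$, the variable $v$ precedes $v'$ in its ladder.
\end{lemma}

\begin{proof}
For a set $V$ of variables, let $\nu(V)$ be the number of non-empty sets that occur as the set of essential variables of a restriction of $G$ to $V$.

By (B), two variables from different blocks have $\nu=3$. By (A) and (\ref{kappa}), two variables of different types from one block have $\nu\geq2$. A set $V$ of $j$ variables of the same type from one block has $\nu\geq j$. To see this, make the rest of the block neutral and give $z$ the neutral value of that type, so that all of $V$ is essential. For any member $u_t$ of $V$ except the first, flipping $u_{t-1}$ makes exactly the members before $u_t$ inessential.

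Suppose that $V$ influences the output only through one gate. If the value of that gate is a function $W(V)$, then every non-constant restriction to $V$ is $W$ or $\lnot W$, so $\nu(V)\leq1$. If the value is $W(g,V)$ for a node $g$ that cannot be reached from $V$, then every non-constant restriction is $W(0,\cdot)$ or $W(1,\cdot)$ up to negation, so $\nu(V)\leq2$. We conclude:
\begin{itemize}
\item different single variables have different private gates;
\item if $v\to v'$, then $v$ and $v'$ lie in the same block;
\item if $v\to v'\to v''$, then these three are not all of the same type.
\end{itemize}
The relation $\to$ therefore partitions the single variables into paths, each inside one block. In a block without a window, every path has at most two elements.

We count the paths. The circuit has $U+E$ gates and twice as many wires. Every block variable and every gate except the output has fan-out at least one. Let $\alpha$ block variables and $\beta$ gates have fan-out at least two. Then
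\[2(U+E)\geq U+(U+E-1)+\alpha+\beta,\]
so $\alpha+\beta\leq E+1$. There are $U-\alpha$ private gates and $E+\alpha$ others. The last private gate of a path is the output, has fan-out at least two, or feeds a gate that is not private. So there are at most $1+\beta+2(E+\alpha)$ paths, and the blocks without a window contain at most
\[\alpha+2\bigl(1+\beta+2(E+\alpha)\bigr)\leq2+4E+5(\alpha+\beta)\leq9E+7\]
variables.

Finally, suppose that $v'$ precedes $v$ in a window $v\to v'$. By (\ref{kappa}), one restriction to $\{v,v'\}$ is $v$ and another depends on both variables. Write the value of the exit as $B'(B(g,v),v')$, where $g$ is the entry. In the first restriction $B(g,v)$ takes both values, so $B'$ ignores its second argument. This contradicts the second restriction.\hfill$\blacksquare$
\end{proof}

\begin{theorem}\label{merge}
Let $f=(f_1,\dots,f_r)$ be non-constant functions of variables $\xi$ that vanish at $\xi=0$. Let $u^1,\dots,u^r$ be fresh blocks of even length $w\geq9(L(f)+r)$. Then
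\[G=\bigvee_{j=1}^r\lambda(f_j(\xi);u^j)\qquad\text{satisfies}\qquad L(G)=L(f)+rw+r-1.\]
\end{theorem}

\begin{proof}
The upper bound is immediate. For the lower bound, the idea is that the entries of the windows compute $f$, and that fixing the blocks removes at least $rw+r-1$ gates.

The function $G$ is laddered. For (A), set the other blocks to $0$ and use that $f_j$ takes both values. For (B), set $\xi$ and the uninvolved blocks to $0$, and expose or close the two blocks involved. This gives $v$, $v'$ and $v\lor v'$.

Take a circuit of size $L(G)$ for $G$. The upper bound gives $E\leq L(f)+r-1$, hence $9E+7<w$. By Lemma~\ref{window} we can choose a window in every block. Let $\rho$ set the variables of the chosen windows to $0$ and make all other block variables neutral. Under $\rho$, every ladder has value $0$.

Consider the window $v\to v'$ of block $j$, and let $g(\xi)$ be the value of its entry under $\rho$. If we release $v$ and $v'$, the exit has a value $B'(B(g(\xi),v),v')$ and the output is $\kappa(f_j(\xi),v,v')$. For fixed $\xi$, the output is not constant and is determined by the exit. Hence
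\begin{equation}\label{exit}
B'(B(g(\xi),v),v')=\kappa(f_j(\xi),v,v')\oplus\varepsilon(\xi)
\end{equation}
for some bit $\varepsilon(\xi)$. The value $f_j(\xi)$ can be read off from whether the right side depends on $v$. So $g(\xi)$ determines $f_j(\xi)$, and since $f_j$ is not constant, $g$ is $f_j$ or $\lnot f_j$.

Next we show that $\varepsilon$ is constant. Let $\delta$ be the non-neutral value of $v'$, so that $\kappa(z,v,\delta)=\delta$ for all $z$ and $v$. Choose $\xi^*$ for which (\ref{exit}) depends on $v$. Then $B(g(\xi^*),v)$ takes both values, so $B'(t,\delta)=\delta\oplus\varepsilon(\xi^*)$ for both bits $t$. Putting $v'=\delta$ in (\ref{exit}) gives $\varepsilon(\xi)=\varepsilon(\xi^*)$ for all $\xi$.

Call a node \emph{fixed} if its value under $\rho$ does not depend on $\xi$. Since $\kappa(z,0,0)=0$, the exit of each chosen window is fixed, whereas its entry is not. One of the two gates of the window is therefore fixed and has a predecessor that is not fixed. The windows have no gates in common, so there are at least $r$ such gates.

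Let $t_1$ and $t_2$ be the numbers of gates with exactly one and exactly two incoming wires from fixed nodes. The fixed nodes include the $rw$ block variables, the latter $t_2$ gates and the $r$ gates just found. All of them except the output have an outgoing wire. Thus
\[t_1+2t_2\geq rw+t_2+r-1.\]
The entries compute the $f_j$ up to negation, so Lemma~\ref{elim} yields $L(f)\leq L(G)-t_1-t_2\leq L(G)-(rw+r-1)$.\hfill$\blacksquare$
\end{proof}

\begin{theorem}\label{main}
For every basis $\Omega$, the problem $\CMIN(\Omega)$ is $\Pi_2^P$-complete and $\MEC(\Omega)$ is $\Sigma_2^P$-complete.
\end{theorem}

\begin{proof}
Membership holds because smaller circuits have short descriptions and equivalence is in co-NP.

Given $\Phi$, take $C_0$ and $f=(f_1,\dots,f_r)$ from Proposition~\ref{multi}. The $f_j$ are non-constant and vanish at $0$. Let $w=10(|C_0|+r)$, and append the ladders and the disjunction from Theorem~\ref{merge} to $C_0$. This gives, in polynomial time, a single-output $\{\land,\lor\}$-circuit $C$ of size $|C_0|+rw+r-1$.

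If $\Phi$ is true, replacing $C_0$ gives a smaller equivalent $\{\land,\lor\}$-circuit. If $\Phi$ is false, then $L(G)=|C|$ by Theorem~\ref{merge}, so $C$ is minimal over every basis by Lemma~\ref{elim}. For $\MEC(\Omega)$ take $k=|C|-1$.\hfill$\blacksquare$
\end{proof}

Note that the proof applies whether or not negations are counted as gates.

\section{Approximate Minimization}\label{approx}

The reduction above separates the two cases by a single gate. We now obtain a constant factor. The first step amplifies the gap of the covering problem. It follows the disperser method of Umans \cite{UmansApx}, here with a code.

We use the following consequence of \cite{GS}. For every fixed prime power $q$ there is a polynomial time encoding $\mathrm{Enc}:\{0,1\}^n\to[q]^\ell$ and a polynomial time algorithm that, given a word in $[q]^\ell$, lists all $x$ for which $\mathrm{Enc}(x)$ agrees with the word in at least $2\ell/q$ positions. We take $q=256$, and in this section $m$ denotes $q\ell$.

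\begin{lemma}\label{amplify}
From $\Phi$ one can compute in polynomial time a circuit that maps strings $\eta$ to non-empty sets $S(\eta)\subseteq[m]$ such that the following holds.

i) If $\Phi$ is true, some set of size $m/256$ meets every $S(\eta)$.

ii) If $\Phi$ is false, every set of size at most $m/2$ is the complement of some $S(\eta)$.
\end{lemma}

\begin{proof}
Identify $[m]$ with $[\ell]\times[q]$ and put $I_x=\{(j,\mathrm{Enc}(x)_j):j\in[\ell]\}$. For $|J|\leq m/2$ we can list all $x$ with $I_x\subseteq J$ in polynomial time, as follows. We may assume that all sets $J_j=\{a:(j,a)\in J\}$ are non-empty. For $\theta\in(0,1]$, form the word whose $j$-th letter is the $\lceil\theta|J_j|\rceil$-th element of $J_j$. At most $q^2$ words arise. If $I_x\subseteq J$, their agreement with $\mathrm{Enc}(x)$, averaged over $\theta$, is $\sum_j1/|J_j|\geq\ell^2/|J|\geq2\ell/q$. So it suffices to decode all these words and test the results.

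A string $\eta$, of a fixed polynomial length, is \emph{valid} if it encodes a set $J$ with $|J|\leq m/2$ and, for each $x$ with $I_x\subseteq J$, an assignment $y$ with $\lnot\varphi(x,y)$. Put $S(\eta)=[m]\setminus J$ if $\eta$ is valid and $S(\eta)=[m]$ otherwise. If $x$ witnesses $\Phi$, then $I_x$ is not contained in the set $J$ of any valid string, which proves i). If $\Phi$ is false, every $J$ of size at most $m/2$ occurs in a valid string.\hfill$\blacksquare$
\end{proof}

\begin{theorem}\label{gap}
Let $\Omega$ be a basis containing $\lnot$. Given a single-output $\Omega$-circuit and a number $k$, it is $\Sigma_2^P$-hard to distinguish the case that some equivalent $\Omega$-circuit has size at most $k$ from the case that all have size greater than $1.02\,k$.
\end{theorem}

\begin{proof}
The idea is to use the same ladders in two modes that need them in opposite orders, a conflict known from the study of cyclic circuits \cite{Malik}. An acyclic circuit must duplicate some ladders, and these have to meet every $S(\eta)$.

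Take blocks $u^1,\dots,u^m$ of length $w$, to be chosen below, and a block $u^0$ of length $mw$. Write $h_i(z)=\lambda(z;u^i)$. With further variables $c$, $z$ and $\eta$ define
\[G=\begin{cases}
\bigvee_{i\in[m]}h_i(h_0(z))&\text{if }c=1,\\
h_0(b)&\text{if }c=0\text{ and all }h_i(0),\ i\in S(\eta),\text{ have the same value }b,\\
0&\text{otherwise.}
\end{cases}\]

\emph{Upper bound.} If $I\subseteq[m]$ meets every $S(\eta)$, the following circuit $C_I$ computes $G$. It evaluates $h_i(0)$ for $i\in I$ and forms $t=\bigvee_{i\in I\cap S(\eta)}h_i(0)$. It applies one copy of $h_0$ to $z$ if $c=1$ and to $t$ if $c=0$; call the result $o$. Then it evaluates $h_i(c\land o)$ for all $i\in[m]$. For $c=1$ it outputs their disjunction. For $c=0$ it outputs $o$ if those with $i\in S(\eta)$ agree, and $0$ otherwise. This is correct, since in case of agreement $t$ is their common value.

Apart from the ladders, the number of gates has a polynomial bound that is independent of $w$ and $I$. Let $w\geq4$ be an even such bound and put $k=(2+\frac1{128})mw$. The reduction outputs $(C_{[m]},k)$. If $\Phi$ is true, Lemma~\ref{amplify} gives an $I$ with $|C_I|\leq(2m+\frac m{256}+1)w\leq k$.

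\emph{$G$ is laddered.} Put $c=1$, and let all blocks not mentioned be $0$. For (A), make block $0$ neutral to obtain $h_i(z)$, or block $1$ to obtain $h_0(z)$. For (B) put $z=0$. Two blocks other than $u^0$ are treated as in Theorem~\ref{merge}. Now let $v$ lie in block $0$ and $v'$ in block $i$. Exposing block $0$ and opening block $i$ gives a function depending on both. Closing block $0$ and exposing block $i$ gives $v'$. Exposing block $0$, closing block $i$ and making a third block neutral gives $v$.

\emph{Lower bound.} Let $\Phi$ be false and take a circuit of size $L(G)$ for $G$. Suppose that the blocks without a window contain at most $mw/2$ variables. Then block $0$ has a window, and by Lemma~\ref{amplify} the set of $i\in[m]$ whose block has a window equals $S(\eta)$ for some $\eta$. Choose one window in each of these blocks and in block $0$.

We use the following observation twice. Fix some variables, leaving a window free and making the rest of its block neutral. If its entry cannot be reached from any free variable, then its exit is a function of the two window variables alone. Two of the three settings that turn the ladder into $0$, $1$ and the identity then give the same function of the other free variables.

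First let $i\in S(\eta)$. Leave only the windows of blocks $0$ and $i$ free, make the rest of these blocks neutral, set all other blocks to $0$, and put $c=1$, $z=0$. The output is $h_i(h_0(0))$, and $h_0(0)$ takes both values, so the three settings of $h_i$ give different functions. Hence the entry of window $i$ can be reached from the variables of window $0$, necessarily through the exit of window $0$. By acyclicity, the entry of window $0$ cannot be reached from the variables of window $i$.

Now put $c=0$ and use the string $\eta$. Leave only the chosen windows free and make all other block variables neutral. The entry of window $0$ cannot be reached from any free variable. But setting all $h_i$ with $i\in S(\eta)$ to the constant $b$ gives the output $h_0(b)$. So the three settings of $h_0$ give different functions, contradicting the observation.

By Lemma~\ref{window} with $U=2mw$ we therefore have $9(L(G)-2mw)+7>mw/2$. Since $mw\geq1024$,
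\[L(G)>\left(2+\tfrac1{18}\right)mw-1>2.05\,mw>1.02\,k.\]
Lemma~\ref{elim} transfers this bound to $\Omega$-circuits.\hfill$\blacksquare$
\end{proof}

\begin{corollary}
Let $\Omega$ be a basis containing $\lnot$. Unless $\Sigma_2^P=\mathrm{P}^{\mathrm{NP}}$, no polynomial time algorithm with an oracle for circuit equivalence turns every $\Omega$-circuit into an equivalent one whose size is within a factor $1.02$ of the optimum.
\end{corollary}

\begin{proof}
The oracle is in co-NP, and comparing the size of the result with $1.02\,k$ distinguishes the two cases of Theorem~\ref{gap}.\hfill$\blacksquare$
\end{proof}

\section{Threshold Network Minimization}\label{nets}

With unbounded fan-in a disjunction costs one node, so Proposition~\ref{multi} does not carry over. Instead we supply a comparison in $m$ copies, only some of which are reliable, and show that each consulted copy costs one node.

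We return to $m$, $s_i$ and $D$ from Section~\ref{prelim}. Let $\psi$ be the usual CNF that describes the evaluation of a circuit for $s_1,\dots,s_m,D$ and requires $D=1$. Its variables are $b_1,\dots,b_N$, where $b_i$ stands for $s_i$ if $i\in[m]$. We may assume that its clauses are distinct, have at least two literals and contain no variable twice. For a model $\beta$ of $\psi$ put $S(\beta)=\{i\in[m]:\beta_i=1\}$. Then $\psi$ is satisfiable, every $S(\beta)$ is non-empty, and a set is a cover iff it meets every $S(\beta)$.

The next proof makes gates constant on a shrinking product set, in the spirit of the lower bounds in \cite{GT}.

\begin{theorem}\label{threshold}
$\TMIN$ is $\Pi_2^P$-complete.
\end{theorem}

\begin{proof}
Every threshold function of $r$ Boolean variables has integer weights with $O(r\log r)$ bits \cite{Muroga}. So smaller circuits can be guessed, and membership follows.

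For hardness, let $R$ be the least power of two with $R\geq2(2m)^{2m^2}$. The inputs are $b_1,\dots,b_N$ and the bits of numbers $p_i,q_i\in X_0=\{0,\dots,R-1\}$ for $i\in[m]$. The \emph{guards} are the indicator functions of these inequalities:
\begin{description}
\item[(G1)] for each clause of $\psi$, the sum of its literals is at least $\frac13$, where $\lnot b_j$ is read as $1-b_j$;
\item[(G2)] $p_i-p_j\leq R(2-b_i-b_j)$, and likewise for $q$, for all $i\neq j$ in $[m]$.
\end{description}
Denote them by $g_1,\dots,g_\Gamma$. An input is \emph{valid} if all guards hold. This means that $b$ is a model of $\psi$ and all pairs $(p_i,q_i)$ with $i\in S(b)$ are equal to one pair $(p,q)$. Let $T=1$ iff the input is valid and $p\geq q$. The outputs are the guards and $T$, which are pairwise different functions.

Put $A_i=p_i-q_i+R(b_i-1)$, so that $-2R<A_i<R$. On valid inputs, $H(A_i)$ equals $T$ for $i\in S(b)$ and $0$ for all other $i$. For a cover $I$ and $i_0\in I$ we thus have
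\[T=H\Bigl(2Rm\sum_{j=1}^\Gamma(g_j-1)+2R\sum_{i\in I\setminus\{i_0\}}H(A_i)+A_{i_0}\Bigr),\]
which gives a circuit with $\Gamma+|I|$ gates. The reduction outputs this circuit for $I_0$. By Lemma~\ref{cover}, it remains to show that an equivalent circuit with $\Gamma+k$ gates, $k\leq K<m$, yields a cover of size $k$.

Set aside the gates computing the guards and number the other $k$ gates in topological order. One of them computes $T$. We define distinct indices $i_1,\dots,i_k$ and sets $X_0\supseteq\dots\supseteq X_k$. For $i\notin\{i_1,\dots,i_{t-1}\}$, the contributions of the bits of $p_i$ and of $q_i$ to the weighted sum of gate $t$ are two real functions on $X_0$. Let $\Delta_t$ be the largest spread, that is, maximum minus minimum, of any of these functions on $X_{t-1}$. Let $i_t$ be an index where it is attained. Cut the range of each function on $X_{t-1}$ into $2m$ equal intervals. By the pigeonhole principle there is $X_t\subseteq X_{t-1}$ with $|X_t|\geq|X_{t-1}|/(2m)^{2m}$ on which all these functions have spread at most $\Delta_t/(2m)$. In particular $|X_k|\geq2$.

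Suppose that $\{i_1,\dots,i_k\}$ misses some $S(\beta)$. For $t=1,\dots,k$ we fix the pair with index $i_t$ to a value in $X_{t-1}^2$. Let $Z_t$ be the set of valid inputs in which $b=\beta$, the pairs $i_1,\dots,i_t$ have their fixed values, and all other numbers lie in $X_t$. Then $Z_t\subseteq Z_{t-1}$, and we choose the values so that gate $t$ is constant on $Z_t$.

This is possible by induction. The guards and the gates $1,\dots,t-1$ are constant on $Z_{t-1}$. Apart from the contribution of pair $i_t$, the sum of gate $t$ on $Z_t$ therefore lies in an interval of length at most $(2m-2)\Delta_t/(2m)$ that does not depend on the value of this pair. If $\Delta_t=0$, any value works. Otherwise take two values whose contributions differ by $\Delta_t$. They give disjoint translates of the interval, and we pick one that avoids $0$.

So $T$ is constant on $Z_k$. However, giving all unfixed pairs the same value $(p,q)\in X_k^2$ yields an input in $Z_k$ with $T=H(p-q)$. This contradicts $|X_k|\geq2$.\hfill$\blacksquare$
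\end{proof}

In a layered network the outputs cannot feed other nodes. Over the reals, the guards are forced by their hyperplanes instead.

\begin{theorem}\label{real}
$\MIN(\{H\})$ is $\Pi_2^P$-hard, already for given networks with one hidden layer and against competitors of any depth.
\end{theorem}

\begin{proof}
The real inputs are $b_1,\dots,b_N,p_1,\dots,p_m$. As guards we use (G1), the inequalities (G2) for $p$ with $R=1$, and in addition
\begin{description}
\item[(G3)] $p_i\leq\frac12$ for $i\in[m]$;
\item[(G4)] the two guards $b_j\leq0$ and $b_j\geq1$ for $j\in[N]$.
\end{description}
Again denote them by $g_1,\dots,g_\Gamma$. Their hyperplanes are pairwise different; for two clauses with opposite signs this is due to the constant $\frac13$. At most $\Gamma-N$ guards hold at the same time, and we call an input \emph{valid} if this number is attained.

Put $A_i=p_i+b_i-1$. For a valid input, $\beta_j=H(b_j-1)$ defines a model of $\psi$, because false literals have value at most $0$. If $i\notin S(\beta)$, then $A_i<0$. If $i\neq j$ both lie in $S(\beta)$, then (G2) forces $b_i=b_j=1$ and $p_i=p_j$, so $A_i=A_j$. Hence
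\[T=H\Bigl((m+1)\Bigl(\sum_{j=1}^\Gamma g_j-\Gamma+N\Bigr)+\sum_{i\in I}H(A_i)-1\Bigr),\]
which vanishes on invalid inputs, is the same function for every cover $I$. Let $\mathcal N_I$ have the guards and the nodes $H(A_i)$, $i\in I$, as its hidden layer. Its outputs are $T$ and the copies $H(g_j-1)$ of the guards. The reduction outputs $\mathcal N_{I_0}$. By Lemma~\ref{cover} it suffices to show that every equivalent network has at least $\Gamma+\tau$ hidden nodes.

Consider the nodes $H(A)$ in the first layer after the input of such a network. No output can change unless one of them changes. Hence the hyperplane of each guard is the zero set of one of the affine functions $A$, which accounts for $\Gamma$ nodes.

For a model $\beta$, let $P_\beta$ be the set of inputs in which $b=\beta$, all $|p_j|<\frac12$, and all $p_i$ with $i\in S(\beta)$ have a common value $t$. This is a relatively open convex set of valid inputs, and $T=H(t)$ on it. So some $A$ is non-constant on $P_\beta$ and vanishes where $t=0$; that is, it restricts to a non-zero multiple of $t$. Its coefficients of the $p_j$ thus vanish outside $S(\beta)$ and have a non-zero sum. Its zero set is not the hyperplane of a guard: in (G1), (G2) and (G4) these coefficients sum to zero, and the hyperplanes of (G3) miss $P_\beta$.

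From each node of the layer beyond the $\Gamma$ already counted, pick one index $i$ for which $p_i$ has a non-zero coefficient, if there is one. These indices meet every $S(\beta)$, so the layer has at least $\Gamma+\tau$ nodes. Since $\tau\geq K\geq2$ and there are only $\Gamma+1$ outputs, it is a hidden layer.\hfill$\blacksquare$
\end{proof}

\begin{remark}
The argument for $\MIN(F)\in\Pi_2^P$ in \cite{Wurm} guesses the smaller network and so presupposes weights of polynomial bit-size. This is why Theorem~\ref{real} claims only hardness. If the weights of competitors may be no longer than the longest weight of the given network, the problem is $\Pi_2^P$-complete, since all $\mathcal N_I$ use the same weights and biases.
\end{remark}

\section{Conclusion}

We determined the complexity of minimality for Boolean circuits of fan-in two and for threshold circuits with several outputs, and proved the same lower bound for layered Heaviside networks on real inputs. In these models, minimization does not reduce to equivalence verification unless the polynomial hierarchy collapses. For circuits with negation this holds even up to a constant factor.

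The following questions remain:
\begin{description}
\item[1.)] Is the minimal circuit size $\Sigma_2^P$-hard to approximate within every constant factor?
\item[2.)] Is there an analogue of Theorem~\ref{merge} for unbounded fan-in, so that Theorem~\ref{threshold} holds with a single output?
\item[3.)] Is $\MIN(\{H\})$ in $\Pi_2^P$ when the weights of competitors are unrestricted?
\end{description}

\begin{thebibliography}{99}

\bibitem{BU} D.~Buchfuhrer and C.~Umans. The complexity of Boolean formula minimization. \emph{J. Comput. Syst. Sci.} 77(1):142--153, 2011.

\bibitem{GT} H.~D.~Gr\"oger and G.~Tur\'an. On linear decision trees computing Boolean functions. In \emph{Proc. ICALP}, 1991.

\bibitem{GS} V.~Guruswami and M.~Sudan. List decoding algorithms for certain concatenated codes. In \emph{Proc. STOC}, pages 181--190, 2000.

\bibitem{Hubara} I.~Hubara, M.~Courbariaux, D.~Soudry, R.~El-Yaniv and Y.~Bengio. Binarized neural networks. In \emph{Proc. NIPS}, 2016.

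\bibitem{Ilango} R.~Ilango. Constant depth formula and partial function versions of MCSP are hard. In \emph{Proc. FOCS}, 2020.

\bibitem{ILO} R.~Ilango, B.~Loff and I.~C.~Oliveira. NP-hardness of circuit minimization for multi-output functions. In \emph{Proc. CCC}, 2020.

\bibitem{Lee} S.~Lee. NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313, 2026.

\bibitem{Malik} S.~Malik. Analysis of cyclic combinational circuits. \emph{IEEE Trans. Computer-Aided Design} 13(7):950--956, 1994.

\bibitem{MS} A.~R.~Meyer and L.~J.~Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In \emph{Proc. 13th Symposium on Switching and Automata Theory}, pages 125--129, 1972.

\bibitem{Muroga} S.~Muroga. \emph{Threshold Logic and Its Applications}. Wiley, 1971.

\bibitem{Myr} D.~Myrisiotis. The complexity of ReLU network synthesis from a parameter multiset. arXiv:2611.04074, 2026.

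\bibitem{Nechiporuk} E.~I.~Nechiporuk. A Boolean function. \emph{Soviet Math. Dokl.} 7:999--1000, 1966.

\bibitem{Papa} C.~H.~Papadimitriou. \emph{Computational Complexity}. Addison-Wesley, 1994.

\bibitem{Petersen} F.~Petersen, C.~Borgelt, H.~Kuehne and O.~Deussen. Deep differentiable logic gate networks. In \emph{Proc. NeurIPS}, 2022.

\bibitem{Schnorr} C.~P.~Schnorr. Zwei lineare untere Schranken f\"ur die Komplexit\"at Boolescher Funktionen. \emph{Computing} 13:155--171, 1974.

\bibitem{Serra} T.~Serra, A.~Kumar and S.~Ramalingam. Lossless compression of deep neural networks. arXiv:2001.00218, 2020.

\bibitem{Stockmeyer} L.~J.~Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3(1):1--22, 1976.

\bibitem{UmansApx} C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{Proc. FOCS}, pages 465--474, 1999.

\bibitem{UmansDNF} C.~Umans. The minimum equivalent DNF problem and shortest implicants. \emph{J. Comput. Syst. Sci.} 63(4):597--611, 2001.

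\bibitem{Wurm} A.~Wurm. Robustness verification in neural networks. arXiv:2403.13441, 2024.

\end{thebibliography}

\end{document}
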